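\documentclass[letterpaper, 10 pt, conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\s}{\boldsymbol{s}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\h}{\boldsymbol{h}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\rr}{\boldsymbol{r}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\ta}{\boldsymbol{\tau}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\J}{\boldsymbol{J}}
\newcommand{\Q}{\boldsymbol{Q}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\sk}{\boldsymbol{s}^{(k)}}
\newcommand{\xk}{\boldsymbol{x}^{(k)}}
\newcommand{\pr}{\mathbb{P}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Almost Sure Ground-State Convergence of Nonlinear Opto-Electronic Oscillator based Coherent Ising Machines}
\author{Claude}
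\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Existing convergence proofs for the opto-electronic oscillator based coherent Ising machine replace its trigonometric transfer function by a linear or clipped one, assume a convexity-type condition, and concern only a relaxed objective. We remove all three restrictions. We construct one deterministic sequence of gains and step-sizes under which the exact machine converges almost surely to a ground state of every Ising problem, from every initial state. The error at iteration $k$ is eventually at most $k^{-1/2+o(1)}$, and no schedule that solves all problems has a better exponent. If the gain is capped at a large constant $G$, the rounded state still settles at a ground state and the analog error is of order $G^{-2}$, which is again optimal. We also show that the exact machine collapses to the origin at the unit gain analysed earlier, and that no choice of gains reaches a generic interior minimiser. The guarantees are asymptotic: we claim no running time polynomial in the number of spins.
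\end{abstract}

\section{Introduction}\label{sec:intro}

An Ising machine is a physical system built to minimise a quadratic function of binary spins, a problem that is NP-hard and encodes many others\,\cite{lucas}. The coherent Ising machine (CIM) of B\"ohm, Verschaffelt and Van der Sande\,\cite{bohm} represents each spin by the amplitude of an opto-electronic oscillator (OEO). The amplitudes are repeatedly measured, combined linearly, and passed through a modulator with a $\cos^2$ response.

Pramanik, Chatterjee and Oza\,\cite{pco} began the convergence analysis of this device, which they call the Economical CIM (ECIM). They linearise the modulator and fix the gain to $1$, which turns the machine into noisy gradient descent. Their main result is that, under the Polyak--\L{}ojasiewicz (PL) inequality and with diminishing step-sizes, the relaxed objective converges almost surely to its minimum. They conjecture that the analysis extends to the nonlinear transfer function and to other gains, and they leave the discrete problem open.

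Later guarantees concern other dynamics or weaker conclusions. In\,\cite{itrust} the transfer function is replaced by clipping and the objective is convex or invex. Burns, Hou and Huang\,\cite{burns} model analog hardware by Langevin diffusions and assume a log-Sobolev inequality. Banerjee, Mahapatra and Chaudhury\,\cite{doch} prove convergence to critical points for a continuous Ising solver. Zhou et al.\,\cite{zhou} use dynamical mean-field theory to study soft-spin CIMs with random couplings. A recent review\,\cite{review} notes that continuous-variable Ising platforms lack the ground-state guarantees of Markov chain annealing. Those guarantees, for the Metropolis chain\,\cite{hajek} and for stochastic cellular automata\,\cite{sca,fks}, give convergence in probability. Here we prove almost sure convergence of the analog state of the exact ECIM.

\section{OEO-based Coherent Ising Machines}\label{sec:ECIM}

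A problem consists of a real $n\times n$ matrix $\J$, not necessarily symmetric, and a field $\h\in\mathbb{R}^n$. Put $\Q=\frac12(\J+\J^\top)$ and
\begin{equation}
E(\s)=\tfrac12\s^\top\J\s+\h^\top\s,\qquad E^*=\min_{\s\in[-\frac12,\frac12]^n}E(\s).
\end{equation}
A \emph{ground state} is a minimiser of $E$ over the vertices $\{\pm\frac12\}^n$. The diagonal of $\J$ does not affect the ground states. If it is zero, as is usual for Ising problems, or more generally non-positive, then $E$ is concave in each coordinate and the ground states attain $E^*$.

We study the architecture of\,\cite{pco}, in which the noise is scaled by the step-size, and we let the gain depend on the iteration:
\begin{align}
\boldsymbol{f}^{(k)}&=\alpha_k\sk-\beta_k\big(\nabla E(\sk)-\boldsymbol{\zeta}^{(k)}\big),\label{eq:fb}\\
\s^{(k+1)}&=\cos^2\!\big(\boldsymbol{f}^{(k)}-\tfrac{\pi}{4}\boldsymbol{1}\big)-\tfrac12\boldsymbol{1}.\label{eq:ECIM}
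\end{align}
The $\boldsymbol{\zeta}^{(k)}$ are independent $\mathcal{N}(\boldsymbol{0},\sigma^2\boldsymbol{I})$ vectors with a fixed $\sigma>0$. A \emph{schedule} is a deterministic sequence of real pairs $(\alpha_k,\beta_k)$ that obeys the step-size conditions of\,\cite{pco}:
\begin{equation}\label{eq:beta}
\beta_k>0,\qquad \sum_k\beta_k=\infty,\qquad \sum_k\beta_k^2<\infty .
\end{equation}
The machine has no memory other than $\sk$. It never evaluates $E$, keeps no record of the best state seen, and uses no ancillary spins.

\section{Main Contributions}\label{sec:contri}

Our principal result needs no assumption on the problem.

\begin{theorem}\label{thm:main}
(a) There is a schedule such that, for all $n,\J,\h,\sigma$ and $\s^{(0)}$, with probability $1$ there is a ground state $\s^*$ with
\begin{equation}\label{eq:rate}
\|\sk-\s^*\|_\infty\le k^{-1/2+o(1)}\qquad(k\to\infty).
\end{equation}
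In particular, $E(\sk)-E^*\le k^{-1/2+o(1)}$ almost surely whenever $E^*$ is attained at a vertex.

(b) There are absolute constants $G_0,K$ such that for each $G\ge G_0$ some schedule with $0<\alpha_k\le G$ has the following property. For all $n,\J,\h,\sigma$ and $\s^{(0)}$, with probability $1$ there is a ground state $\s^*$ such that, for all large $k$,
\begin{equation}
\sgn\sk=\sgn\s^*,\qquad \|\sk-\s^*\|_\infty\le KG^{-2}.
\end{equation}
\end{theorem}

The second result shows that these conclusions are essentially the best possible.

\begin{theorem}\label{thm:limits}
The following hold for every schedule.

(a) If $0\le\alpha_k\le1$ for all $k$, then $\sk\to\boldsymbol{0}$ almost surely.

(b) Let $|\alpha_k|\le G$ for all $k$, where $G\ge1$. Suppose that with positive probability $\sk$ eventually stays within $\ell_\infty$ distance $G^{-2}/200$ of one vertex. Then for \emph{every} $\w\in\{\pm1\}^n$, with positive probability $\sgn\sk=\w$ for all large $k$.

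(c) There are two fixed two-spin problems with zero diagonal such that either $\sum_k(E(\sk)-E^*)^2=\infty$ almost surely on the first, or $\sk$ converges to a non-optimal vertex with positive probability on the second.

(d) Suppose that $E^*$ is attained only at an interior point $\s^*$, and that no real $a$ satisfies $\sin(a\s^*)=2\s^*$ componentwise. Then $\pr(E(\sk)\to E^*)=0$. For $n\ge2$ the condition on $\s^*$ holds at Lebesgue-almost every point.
\end{theorem}

By Theorem~\ref{thm:limits}(b), the order $G^{-2}$ is optimal and exact convergence requires unbounded gains. By (c), the exponent $\frac12$ cannot be increased. The two theorems also answer the conjecture of\,\cite{pco} for the $\cos^2$ machine. It fails for generic interior minimisers, even for strongly convex $E$. For minimisers at vertices, and hence for all Ising problems, a suitable schedule makes it true without the PL inequality.

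The iteration from which the bounds apply is random, depends on the problem, and may be very large. A polynomial bound on it is not to be expected, even under the PL inequality. Indeed, adding one uncoupled spin in a unit field gives $\|\nabla E\|\ge1$, so any Ising problem can be made to satisfy that inequality on the box.

The idea of the proof is to store two bits in each amplitude. The signs hold the current answer. A small difference in magnitude holds a trial configuration, which performs a random search while the signs stay fixed. At widely spaced times the trial configuration is copied into the signs. The search is a Gaussian-noise version of the pinned stochastic cellular automaton of\,\cite{dss,sca}, and we analyse it with the Freidlin--Wentzell tree formula, as is done for related chains in\,\cite{fks}. Reading the phase of a period-two orbit as an Ising spin is familiar from coupled maps; see\,\cite{noble}. The new step is to realise all of this inside Eqs.~\eqref{eq:fb} and \eqref{eq:ECIM} with two global controls.

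\section{Preliminary Remarks and Assumptions}\label{sec:pre}

We assume nothing beyond Sec.~\ref{sec:ECIM}, and use the following conventions.

\begin{enumerate}
\item Put $\x=2\s$, $H(\x)=4E(\x/2)$ and $\g(\x)=\nabla H(\x)=\Q\x+2\h$. Vertices now lie in $\{\pm1\}^n$. Since $\cos^2(f-\frac\pi4)-\frac12=\frac12\sin2f$, the machine is exactly
\begin{equation}\label{eq:sin}
\x^{(k+1)}=\sin\!\big(\alpha_k\xk-\beta_k\g(\xk)+2\sigma\beta_k\bxi^{(k)}\big),
\end{equation}
with independent standard Gaussian vectors $\bxi^{(k)}$.

\item Time is divided into epochs $j=1,2,\dots$. Fix integers $m_0\le m_1\le m_2\le\cdots$, where $m_0$ is a sufficiently large absolute constant. Within epoch $j$ we write $m=m_j$ and
\begin{equation}\label{eq:par}
\begin{gathered}
R=2^jm,\qquad M=m^4,\qquad \eta=R^{-12},\\
t=j^{1/3},\qquad \kappa=j^{-1/6}.
\end{gathered}
\end{equation}
A step with $\beta=\eta^2$ is called \emph{idle}.

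\item $K$ denotes absolute constants. The constants in $O(\cdot)$ and $\asymp$, and the meaning of ``$j$ large'', may depend on $(n,\J,\h,\sigma)$ but not on $j$ or $m$.

\item The noise is \emph{tame} in an epoch if all its coordinates satisfy $|\xi_i^{(k)}|\le\sqrt R$ there. For $j$ large, the map $\x\mapsto t\x-\g(\x)$ is $R$-Lipschitz in $\ell_\infty$, and tame noise gives
\begin{equation}\label{eq:tame}
t|x_i|+|g_i(\x)|+2\sigma|\xi_i^{(k)}|\le R\quad\text{on }[-1,1]^n .
\end{equation}
\end{enumerate}

\subsection{Coordinates Near a Vertex}

Let $\mathcal{C}=\frac\pi2+2\pi\mathbb{Z}$ and $C=\frac\pi2+2\pi m$. The function $(C+\phi)\cos\phi-C$ is strictly concave on $[0,\frac\pi2]$, vanishes at $0$ with slope $1$, and is negative at $\frac\pi2$. Let $\phi$ be its unique zero in $(0,\frac\pi2)$, and put $d=1-\cos\phi$. Then $(C+\phi)d=\phi$, so $\phi\sim2/C$ and $d\sim2/C^2$ as $m\to\infty$. In particular $3d\le m^{-2}$.

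Given a \emph{register} $\rr\in\{\pm1\}^n$, define the \emph{depth} $v_i$ of spin $i$ by $x_i=r_i(1-dv_i)$. Consider a step with gain $\alpha=C+\phi a+\rho$, and call $a$ its \emph{parameter} and $\rho$ its \emph{offset}. Substituting in Eq.~\eqref{eq:sin} shows that the new depth is exactly $\Psi(p_i)$, where
\begin{equation}\label{eq:local}
\begin{gathered}
\Psi(p)=\frac{1-\cos\phi p}{1-\cos\phi},\qquad p_i=a-\gamma_av_i+e_i,\\
\gamma_a=1+(a-1)d,\\
e_i=\phi^{-1}r_i\big[\rho x_i-\beta g_i(\x)+2\sigma\beta\xi_i\big].
\end{gathered}
\end{equation}
We call $p_i$ the \emph{phase}. The function $\Psi$ is even and $|\Psi''|\le3$. Both $\Psi$ and $\gamma_a$ extend analytically to $\phi=0$, where the unperturbed step is $v\mapsto(a-v)^2$.

The state \emph{encodes} $(\rr,\ta)$, for $\ta\in\{\pm1\}^n$, if each $v_i$ is within $R^{-20}$ of $0$ when $\tau_i=r_i$, and within $R^{-20}$ of $1$ when $\tau_i=-r_i$.

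\subsection{Restoring Maps}

The unperturbed step with parameter $1$ is $F(v)=\Psi(1-v)$. It decreases on $[0,1]$ and exchanges $0$ and $1$, so it has a unique fixed point $v_*$ there.

\begin{lemma}\label{lem:restore}
Let $T=F\circ F$ with $(z_-,z_\circ,z_+)=(0,v_*,1)$, or let $T(z)=\sin(\pi z/2)$ with $(z_-,z_\circ,z_+)=(-1,0,1)$. Let $0<\theta\le1/K$, $z_0\in[z_-,z_+]$ and $|z_0-z_\circ|\ge4\theta$. Suppose that $|z_{l+1}-T(z_l)|\le\theta$ whenever $|z_l|\le2$. Then every $z_l$ is within $2\theta$ of $[z_-,z_+]$. For $l\ge K\log(1/\theta)$, it is within $3\theta$ of the endpoint that lies on the same side of $z_\circ$ as $z_0$.
\end{lemma}

\begin{IEEEproof}
Both maps preserve $[z_-,z_+]$, fix the three points, and have $T'(z_\pm)=0$. There are absolute constants $c,c'>0$ such that $T'\ge\frac32$ within $c$ of $z_\circ$, $|T'|\le\frac12$ within $c$ of $z_\pm$, and $T$ moves every other point of the interval at least $c'$ towards the endpoint on its side. This is clear for the sine. For $F\circ F$ at $\phi=0$ it follows from
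\[
T(v)-v=v(v-1)(v^2-3v+1)
\]
and $T'(v_*)=6-2\sqrt5>\frac32$. It persists for $m\ge m_0$ by $C^1$ continuity.

Near $z_\circ$, the distance of $z_l$ from $z_\circ$ therefore grows by a factor of at least $\frac54$ per step, without a change of side. A bounded number of further steps brings $z_l$ within $c$ of the endpoint. From then on $|z_{l+1}-z_\pm|\le\frac12|z_l-z_\pm|+\theta$, which gives both claims.
\end{IEEEproof}

\section{Coherent Ising Machine and Stochastic Cellular Automata}\label{sec:sweep}

We construct a block of steps, called a \emph{sweep}, that keeps the register fixed and replaces $\ta$ by $\sgn\Z$, where
\begin{equation}\label{eq:sca}
\Z=t\ta+\kappa\rr-\g(\ta)+\nu\bar\bxi .
\end{equation}
Here $\bar\bxi$ is a fresh standard Gaussian vector and $\nu\asymp1$. The pinning term $t\ta$ makes flips rare. The term $\kappa\rr$ will break ties between ground states.

\subsection{Choice of the Gains}

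We first set $e_i=0$ and follow two reference orbits. Orbit $+$ starts at depth $0$ and orbit $-$ at depth $1$. Each condition below has a non-degenerate solution at $\phi=0$. By the implicit function theorem it has a nearby \emph{exact} solution for every $m\ge m_0$, and this is the solution we use. Values marked with $\approx$ are those at $\phi=0$. Put $q_\pm=(1\pm\sqrt2)/2$.

For $a>\frac34$, the map $v\mapsto(a-v)^2$ has a two-cycle whose phases are the roots of $p^2-p+1-a$. Its multiplier is $4(1-a)$. Hence some parameter $a_\star\approx\frac54$ gives a two-cycle with multiplier exactly $-1$. Its depths are $v_A\approx q_-^2$ and $v_B\approx q_+^2$, and the steps leaving them have phases $\approx q_+$ and $\approx q_-$, respectively. The sweep has six stages.

\begin{enumerate}
\item \emph{Loading.} Two steps with parameters $(a_1,a_2)\approx(q_+,\frac54)$ take the orbits $(+,-)$ to $(v_A,v_B)$. To achieve this we match the phases of the second step to those of the cycle. At $\phi=0$ the equations are
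\[
a_2-a_1^2=q_-,\qquad a_2-(a_1-1)^2=q_+,
\]
and their Jacobian determinant is $-2$.

\item \emph{Separated dwell.} Apply $4M+1$ steps with parameter $a_\star$. The orbits enter each odd-numbered step at $(v_A,v_B)$, and they finish at $(v_B,v_A)$.

\item \emph{Merging.} Let $p_0^\pm\approx q_\pm$ be the phases of the last step of stage 2. Let $p_1^\pm$ and $p_2^\pm$ be those of the next two steps, whose parameters $a_3,a_4$ are chosen in turn so that
\begin{gather*}
\Psi'(p_0^+)\Psi'(p_1^+)+\Psi'(p_0^-)\Psi'(p_1^-)=0,\\
p_2^++p_2^-=0 .
\end{gather*}
At $\phi=0$ the first equation is $4a_3-7=0$, which gives $p_1^\pm=1\mp1/\sqrt2$. The second is then $2a_4-3=0$, which gives $p_2^\pm=\pm\sqrt2$. Since $\Psi$ is even, the orbits now have the same depth, $\approx2$. The derivative of this depth with respect to $p_0^\pm$ is
\[
\gamma_{a_3}\gamma_{a_4}\Psi'(p_0^\pm)\Psi'(p_1^\pm)\Psi'(p_2^\pm)\approx4 .
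\]
Since $\Psi'$ is odd, it is exactly the same for both orbits.

\item \emph{Joint dwell.} One step with parameter $\approx2+q_-$ takes the common depth to $v_A$. It is followed by $4M$ steps with parameter $a_\star$, which end at $v_A$.

\item \emph{Decision.} Apply one step whose parameter solves $a-\gamma_av_A=1-v_*$. This is step $L=8M+7$ of the sweep, and it takes both orbits to $v_*$.

\item \emph{Restoration.} Apply $2R+1$ steps with parameter $1$.
\end{enumerate}

For $l<L$, let $D_l$ be the derivative of the phase of step $l+1$ with respect to that of step $l$, along a reference orbit. Put $\omega_l=D_l\cdots D_{L-1}$ and $\omega_L=1$. Inside a dwell, $D_lD_{l+1}=-1$. The other steps are bounded in number, and all phases are bounded and bounded away from $0$. So every product of consecutive $D_l$ has modulus in $[1/K,K]$.

Let $I_0$ be the set of odd-numbered steps of the separated dwell. Let $I_A$ and $I_B$ be the steps of the joint dwell that start at $v_A$ and at $v_B$. Each set has at least $2M$ elements. On each of them $\omega_l$ alternates in sign and, by stage 3, is the same for both orbits.

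\subsection{Choice of the Step-Sizes}

Put $y_A=1-dv_A$, $y_B=1-dv_B$ and $\epsilon=(y_A-y_B)/2\asymp m^{-2}$. If the sweep starts from $(\rr,\ta)$, the reference states on $I_0,I_A,I_B$ are
\[
\X_0=\tfrac{y_A+y_B}{2}\rr+\epsilon\ta,\qquad \X_A=y_A\rr,\qquad \X_B=y_B\rr .
\]
Define the non-zero coefficients
\[
c_0=1,\qquad c_A=-\tfrac{1+y_B}{2},\qquad c_B=-\tfrac{1-y_A}{2}.
\]
Summing over $\mu\in\{0,A,B\}$, we have $\sum c_\mu=\epsilon$ and $\sum c_\mu\X_\mu=\epsilon\ta$. As $\g$ is affine, it follows that
\begin{equation}\label{eq:affine}
\sum_\mu c_\mu\big(t\X_\mu-\g(\X_\mu)\big)=\epsilon\big(t\ta-\g(\ta)\big).
\end{equation}
Thus three gradients taken near $\rr$ determine the gradient at the possibly distant vertex $\ta$.

In each $I_\mu$, call \emph{active} the first $M$ steps at which $\omega_l$ has the sign of $c_\mu$. At these steps set
\begin{equation}\label{eq:active}
\beta_l=\frac{\eta c_\mu}{M\omega_l}>0,\qquad \rho_l=t\beta_l .
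\end{equation}
All other steps of the sweep are idle. Their offset is $0$, except that the decision step has $\rho_L=\eta\epsilon\kappa/y_A$. None of these choices depends on the problem, on $\sigma$, or on $(\rr,\ta)$. Finally, with $\boldsymbol{c}=(c_0,c_A,c_B)$, the quantities in Eq.~\eqref{eq:sca} are
\[
\bar\bxi=\frac{1}{\|\boldsymbol{c}\|_2\sqrt M}\sum_\mu c_\mu\!\!\sum_{l\in I_\mu\text{ active}}\!\!\bxi^{(l)},\qquad
\nu=\frac{2\sigma\|\boldsymbol{c}\|_2}{\epsilon\sqrt M}.
\]
The vector $\bar\bxi$ is standard Gaussian, and $\nu\asymp1$ because $M=m^4$.

\subsection{The Sweep in the Presence of Coupling and Noise}

\begin{lemma}\label{lem:sweep}
Let $j$ be large and the noise tame. Suppose that a sweep starts from a state that encodes $(\rr,\ta)$, and that $\min_i|Z_i|\ge R^{-2}$. Then all depths stay in $[0,3]$, and the final state encodes $(\rr,\sgn\Z)$.
\end{lemma}

\begin{IEEEproof}
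Fix a spin $i$. Let $e_l$ be its perturbation in Eq.~\eqref{eq:local} at step $l$, and let $\delta_l$ be its phase minus the phase of its reference orbit. Then $\delta_1=e_1+O(R^{-20})$ and
\begin{equation}\label{eq:dev}
\delta_{l+1}=D_l\delta_l+e_{l+1}+O(\delta_l^2).
\end{equation}
We have $\phi^{-1}=O(R)$ and $L=O(R^4)$. By Eq.~\eqref{eq:tame}, $e_l=O(R^{-10}/M)$ at active steps. At idle steps $e_l=O(R^{-22})$, apart from a term $O(R^{-11})$ due to $\rho_L$. Hence $\sum_{l\le L}|e_l|=O(R^{-10})$.

The products of the $D_l$ are bounded and $LR^{-20}=O(R^{-16})$. Unrolling Eq.~\eqref{eq:dev} and using induction on $l$ therefore gives $\delta_l=O(R^{-10})$ for all $l\le L$ and all spins, and
\[
\delta_L=\sum_{l\le L}\omega_le_l+O(R^{-16}).
\]
In this sum, the idle step-sizes contribute $O(R^{-18})$. In the remaining terms, replacing the true state by the reference state changes the sum by $O(\phi^{-1}\eta R\cdot R^{-10})=O(R^{-20})$. Eqs.~\eqref{eq:affine} and \eqref{eq:active} now give
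\begin{equation}
\delta_L=\phi^{-1}\eta\epsilon\,r_iZ_i+O(R^{-16}).
\end{equation}
Since $\epsilon/\phi\asymp1/m$, the first term has modulus at least a constant times $R^{-15}$. So does $\delta_L$, and its sign is that of $r_iZ_i$.

The depth after step $L$ is $\Psi(1-v_*+\delta_L)=F(v_*-\delta_L)$. Together with the restoration, this amounts to $R+1$ applications of $F\circ F$ to $v_*-\delta_L$, each with error $O(R^{-22})$. By Lemma~\ref{lem:restore}, the final depth is within $O(R^{-22})$ of $0$ if $r_iZ_i>0$, and of $1$ otherwise. This is the required encoding. The largest reference depth is $\approx\frac32+\sqrt2<3$, which gives the bound on the depths.
\end{IEEEproof}

\section{Necessity of Gain}\label{sec:gain}

The sweep uses gains of order $m$. We pause to show that large gains cannot be avoided, by proving parts (a) and (b) of Theorem~\ref{thm:limits}. In Eq.~\eqref{eq:sin}, the argument of the sine differs from $\alpha_kx_i^{(k)}$ by at most
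\[
\bar e_k=\beta_k\Big(\max_{\x\in[-1,1]^n}\|\g(\x)\|_\infty+2\sigma\|\bxi^{(k)}\|_\infty\Big).
\]
The $\bar e_k$ are independent and $\sum_k\mathbb{E}[\bar e_k^2]<\infty$. Hence $\bar e_k\to0$ almost surely.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:limits}(a)]
Once $\bar e_k\le\frac\pi2-1$, we have $\|\x^{(k+1)}\|_\infty\le\sin(\|\xk\|_\infty+\bar e_k)$. So $\ell=\limsup_k\|\xk\|_\infty$ satisfies $\ell\le\sin\ell$, which forces $\ell=0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:limits}(b)]
Put $\delta=G^{-2}/100$. Take a sample path on which $\bar e_k\to0$ and $\xk$ eventually stays within $\delta$ of a vertex. Since $\arccos(1-\delta)\le2\sqrt\delta$, for all large $k$ we get
\[
\operatorname{dist}(\alpha_k,\mathcal{C})\le2\sqrt\delta+G\delta+\bar e_k\le\frac1{4G}.
\]
The resulting bound concerns only the deterministic gains.

Now let $\w$ be any vertex and $k$ large. If $\|\xk-\w\|_\infty\le1/(2G^2)$ and $\bar e_k\le1/(4G)$, then $w_ix_i^{(k+1)}$ is the sine of a number within $1/G$ of $\mathcal{C}$. Hence $\|\x^{(k+1)}-\w\|_\infty\le1/(2G^2)$ as well. For large $k_0$, the event that $\bar e_k\le1/(4G)$ for all $k\ge k_0$ has positive probability. It is independent of $\x^{(k_0)}$, whose law has full support in the cube. So with positive probability the state enters this neighbourhood of $\w$ and never leaves.
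\end{IEEEproof}

\section{Convergence Analysis}\label{sec:conv}

\subsection{Limits that Hold for All Gains}

The bound on the rate is statistical: a machine that settles too quickly cannot distinguish two problems whose gradients agree at the limit. We use the standard change-of-measure argument for Gaussian shifts (compare\,\cite[Ch.~VII, \S6]{shiryaev}).

\begin{IEEEproof}[Proof of Theorem~\ref{thm:limits}(c)]
Take
\[
H_1=-x_1-x_2,\qquad H_2=x_1+x_2-2x_1x_2 .
\]
The vertex $\w=(1,1)$ minimises $H_1$ but not $H_2$. Put $\uu_k=(\g_2-\g_1)(\xk)/(2\sigma)$. Then
\[
\sigma\|\uu_k\|_2=\|\xk-\w\|_2\le H_1(\xk)-H_1(\w).
\]
For both problems, the trajectory is the same function of the variables $\boldsymbol{Y}_k=\bxi^{(k)}-\g(\xk)/(2\sigma)$. Let $\pr_1,\pr_2$ be the two laws of $(\boldsymbol{Y}_k)$. Their likelihood ratio on the first $N$ variables is
\[
\Lambda_N=\exp\sum_{k<N}\Big(\uu_k^\top\bxi^{(k)}-\tfrac12\|\uu_k\|_2^2\Big),
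\]
where $\bxi^{(k)}$ is the noise of the second problem. Under $\pr_2$, the variable $\Lambda_N^2\exp(-\sum_{k<N}\|\uu_k\|_2^2)$ has mean $1$. For the event $\Omega_N=\{\sum_{k<N}\|\uu_k\|_2^2\le V\}$, the Cauchy--Schwarz inequality thus gives $\pr_1(\Omega_N)^2\le e^V\pr_2(\Omega_N)$. Letting $N\to\infty$ gives the same bound for $\Omega_\infty$.

If the first alternative fails, then $\pr_1(\Omega_\infty)>0$ for some $V$. Hence $\pr_2(\Omega_\infty)>0$, and $\xk\to\w$ on this event.
\end{IEEEproof}

For interior minimisers we use the usual density estimate for expanding maps.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:limits}(d)]
Suppose that $\xk\to\x^*=2\s^*$ with positive probability. A finite limit point $a$ of $(\alpha_k)$ would satisfy $\sin(a\x^*)=\x^*$, which is excluded. So $|\alpha_k|\to\infty$.

Let $B$ be the cube of half-side $\delta$ about $\x^*$. There is $c>0$ such that $\sqrt{1-x_i^2}\ge c$ on $B$ for all small $\delta$. Fix a large $k_0$, and restrict the law of $\xk$ to the event that $\x^{(k_0)},\dots,\xk\in B$. At $k=k_0$ this measure has a bounded density, because the preceding step has Gaussian noise.

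For $k\ge k_0$, the matrix $\alpha_k\boldsymbol{I}-\beta_k\Q$ has $\ell_\infty$ operator norm at most $2|\alpha_k|$ and determinant of modulus at least $(|\alpha_k|/2)^n$. Fix the noise at step $k$. Under Eq.~\eqref{eq:sin}, a point of $B$ then has at most $(4\delta|\alpha_k|/\pi+2)^n$ preimages in $B$. At each of them the Jacobian has modulus at least $(c|\alpha_k|/2)^n$. After averaging over the noise, the supremum of the density is multiplied by at most
\[
\Big(\frac{8\delta}{\pi c}+\frac{4}{c|\alpha_k|}\Big)^n\le\frac12 ,
\]
if $\delta$ is small and $k_0$ is large. So for every large $k_0$, the probability of staying in $B$ from $k_0$ onwards is $0$. This is a contradiction.

For the last assertion, fix $x_1^*\ne0$. Only countably many $a$ solve $\sin(ax_1^*)=x_1^*$, and each allows finitely many values of $x_2^*$. Fubini's theorem completes the proof.
\end{IEEEproof}

A strongly convex example is $\J=\boldsymbol{I}$ and $\h=-(\frac14,\frac18)$, for which $\x^*=(\frac12,\frac14)$. Here $\sin(a/4)=\frac14$ forces $|\sin(a/2)|=\sqrt{15}/8\ne\frac12$.

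\subsection{Convergence of the Automaton}

We return to the Markov chain $\ta\mapsto\sgn\Z$ of Eq.~\eqref{eq:sca}, with $\rr$ fixed. Let $\mathcal{T}(\rr)=\{\rr\}$ if $\rr$ is a ground state. Otherwise, let $\mathcal{T}(\rr)$ be the set of all ground states.

\begin{lemma}\label{lem:chain}
There is $c=c(n,\J,\h,\sigma)>0$ such that, for every $\rr$ and every starting point, the chain is outside $\mathcal{T}(\rr)$ after $2^j$ steps with probability $O(e^{-cj^{1/6}})$.
\end{lemma}

\begin{IEEEproof}
Put $\tilde H(\ta)=H(\ta)-\kappa\rr^\top\ta$, $\tilde\g=\nabla\tilde H$ and $\lambda=t/\nu^2$. Let $\bar\Phi$ be the standard Gaussian tail. The spins flip independently, spin $i$ with probability
\[
\bar\Phi\Big(\frac{t-\tau_i\tilde g_i(\ta)}{\nu}\Big)\asymp\bar\Phi(t/\nu)\,e^{\lambda\tau_i\tilde g_i(\ta)} .
\]
This follows from $\bar\Phi(z)\asymp z^{-1}e^{-z^2/2}$ for $z\ge1$, since $\tilde\g$ is bounded, $\nu\asymp1$ and $t\to\infty$. The probability of not flipping lies in $[\frac12,1]$ for large $j$. If $\ta$ and $\ta'$ differ in $N$ places, the transition probability therefore satisfies
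\[
P(\ta,\ta')\asymp\bar\Phi(t/\nu)^N\exp\big(\tfrac\lambda2(\ta-\ta')^\top\tilde\g(\ta)\big).
\]
Because $\tilde H$ is quadratic,
\[
\tfrac12(\ta-\ta')^\top\big(\tilde\g(\ta)+\tilde\g(\ta')\big)=\tilde H(\ta)-\tilde H(\ta').
\]
Hence detailed balance holds up to a bounded factor:
\begin{equation}\label{eq:balance}
P(\ta,\ta')/P(\ta',\ta)\asymp e^{\lambda(\tilde H(\ta)-\tilde H(\ta'))}.
\end{equation}

The tree formula\,\cite[Ch.~6, Lemma~3.1]{fw} states that the stationary probability $\Pi(\ta)$ of a finite irreducible chain is proportional to the sum, over spanning trees directed towards $\ta$, of the product of $P$ over the edges. Reversing the path from $\ta'$ to $\ta$ is a bijection from the trees rooted at $\ta$ to those rooted at $\ta'$. The path has fewer than $2^n$ edges, and the exponents in Eq.~\eqref{eq:balance} telescope along it. Taking $\ta'$ to minimise $\tilde H$ over the vertices, we obtain
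\[
\Pi(\ta)=O\big(e^{-\lambda(\tilde H(\ta)-\min\tilde H)}\big).
\]

For large $j$, every $\ta\notin\mathcal{T}(\rr)$ has $\tilde H(\ta)-\min\tilde H\ge2\kappa$. If $\rr$ is a ground state, this follows by comparison with $\rr$. If not, the difference is at least $\Delta-2n\kappa$, where $\Delta>0$ is the gap between the two lowest values of $H$ on the vertices. The stationary mass outside $\mathcal{T}(\rr)$ is thus $O(e^{-2\lambda\kappa})$, and $\lambda\kappa\asymp j^{1/6}$.

Finally, every entry of $P$ is at least $e^{-O(t^2)}=e^{-O(j^{2/3})}$. By Doeblin's coupling, the total variation distance from $\Pi$ after $2^j$ steps is at most $(1-e^{-O(j^{2/3})})^{2^j}=O(2^{-j})$.
\end{IEEEproof}

\section{Proposed Schedule}\label{sec:mod}

Epoch $j$ has three parts.

\begin{enumerate}
\item \emph{Hold.} With $\alpha=\frac\pi2$, apply $R^3$ steps of step-size $R^{-3}$ and then $R$ idle steps. The register $\rr_j$ is the sign of the state after the first $R^3$ of these steps.

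\item \emph{Search.} Apply $2^j$ sweeps.

\item \emph{Commit.} Let $C'=\frac\pi2+4\pi m$, $b_0=d$ and $b_{l+1}=1-\cos(C'b_l)$. Let $N$ be the first index with $C'b_N>\frac12$. Apply $N$ idle steps with gain $C'$. Then apply one idle step with a gain $C''\in\mathcal{C}$ such that $|C''-\pi/b_N|\le\pi$.
\end{enumerate}

To see that $N$ exists, note that $C'd\to0$ and $C'^2d\to8$ as $m\to\infty$, and that $0.48u^2\le1-\cos u\le u^2/2$ on $[0,\frac12]$. So $b_{l+1}\ge2b_l$ for $l<N$. This gives
\begin{equation}\label{eq:commit}
2^N\le Km,\qquad \frac1{2C'}<b_N\le\frac18 .
\end{equation}
Consequently the epoch has at most $KR^4$ steps, and all its gains lie in $(0,Km]$. Its first $R^3$ steps contribute $1$ to $\sum\beta_k$ and $R^{-3}$ to $\sum\beta_k^2$. Every other step has $0<\beta_k\le KR^{-12}$. Hence Eq.~\eqref{eq:beta} holds. The schedule depends only on the sequence $(m_j)$.

We claim that, with probability $1$, there is a ground state $\w$ such that for all large $j$,
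\begin{equation}\label{eq:claim}
\|\xk-\w\|_\infty\le m_{j-1}^{-2}\quad\text{throughout epoch }j .
\end{equation}

Let $\ta_j$ be the result of $2^j$ steps of the chain of Eq.~\eqref{eq:sca}, with register and starting point $\rr_j$, driven by the vectors $\bar\bxi$ of the successive sweeps. These vectors are independent of each other and of $\rr_j$. Call the epoch \emph{good} if
\begin{enumerate}
\item[(i)] its noise is tame;
\item[(ii)] $\min_i|x_i|\ge R^{-5}$ after its first $R^3$ steps;
\item[(iii)] $\min_i|Z_i|\ge R^{-2}$ at every step of the chain; and
\item[(iv)] $\ta_j\in\mathcal{T}(\rr_j)$.
\end{enumerate}
Condition (i) fails with probability $O(R^4e^{-R/2})$. For (ii), write $x_i=\sin u$. Given the past, $u$ is Gaussian with standard deviation $2\sigma R^{-3}$. Under (i) we have $|u|\le2$, and so $|x_i|\ge|u|/3$. Thus (i) holds and (ii) fails with probability $O(R^{-2})$. Each $Z_i$ is conditionally Gaussian with variance $\nu^2\asymp1$, so (iii) fails with probability $O(2^jR^{-2})$. Lemma~\ref{lem:chain} covers (iv). All these bounds are summable in $j$. By the Borel--Cantelli lemma, almost surely every late epoch is good.

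Consider a late good epoch. In the idle part of the hold, the sine map has error at most $R^{-23}$ per step. By (ii) and Lemma~\ref{lem:restore}, the hold ends within $3R^{-23}$ of $\rr_j$. The depths are then $O(R^{-21})$, so the state encodes $(\rr_j,\rr_j)$. By Lemma~\ref{lem:sweep}, the search stays within $3d\le m^{-2}$ of $\rr_j$ and ends in a state that encodes $(\rr_j,\ta_j)$.

During the commit, the quantity $\hat b=1-r_ix_i$ evolves by
\[
\hat b\mapsto1-\cos\big(\alpha\hat b+O(R^{-23})\big).
\]
If $\tau_i=r_i$, then $\hat b$ starts at most $R^{-20}$ and stays so. If $\tau_i=-r_i$, then $|\log(\hat b_0/b_0)|=O(R^{-20})$. On $(0,\pi]$, the derivative of $\log(1-\cos u)$ with respect to $\log u$ is $u\cot(u/2)\in[0,2]$. Also $C'b_l\ge1/(Km)$. By induction on $l<N$,
\[
|\log(\hat b_{l+1}/b_{l+1})|\le2|\log(\hat b_l/b_l)|+O(R^{-22}).
\]
Eq.~\eqref{eq:commit} then gives $\hat b_N=b_N(1+O(R^{-19}))$ and $|C''b_N-\pi|\le\pi/8$. The last step therefore yields $r_ix_i\le-0.9$. So the epoch ends within $0.1$ of $\ta_j$, and within $R^{-20}$ of it if $\ta_j=\rr_j$.

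It remains to connect consecutive epochs. Let $10R^{-2}\le\delta\le\frac12$. A hold step with tame noise preserves the $\ell_\infty$ neighbourhood of radius $\delta$ of any vertex, because
\begin{equation}\label{eq:hold}
1-\cos\big(\tfrac\pi2\delta+R^{-2}\big)\le\tfrac12(1.7\delta)^2\le\delta .
\end{equation}
Taking $\delta=0.1$ shows that $\rr_{j+1}=\ta_j\in\mathcal{T}(\rr_j)$ for all large $j$. By the definition of $\mathcal{T}$, the register becomes a ground state $\w$ and then never changes. Each later epoch $j$ starts within $m_{j-1}^{-2}$ of $\w$. Eq.~\eqref{eq:hold} with $\delta=m_{j-1}^{-2}$ controls its hold, and the bounds above control its search and its commit. This proves Eq.~\eqref{eq:claim}.

\subsection{With Bounded Gains}

Let $K$ be the constant in the bound $\alpha_k\le Km$. For $G\ge Km_0$, take $m_j=\lfloor G/K\rfloor$ for all $j\ge1$. All gains are then at most $G$. By Eq.~\eqref{eq:claim}, the error is eventually at most $\lfloor G/K\rfloor^{-2}$. This is less than $1$, so the signs agree with $\w$, and it is at most $4K^2G^{-2}$. Theorem~\ref{thm:main}(b) follows.

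\subsection{With Increasing Gains}

Take $m_j=m_02^{j^2}$. If iteration $k$ lies in epoch $j$, then
\[
k\le\sum_{i\le j}K(2^im_i)^4=2^{4j^2+O(j)},
\]
while $m_{j-1}^{-2}=2^{-2j^2+O(j)}$. Eq.~\eqref{eq:claim} now gives Eq.~\eqref{eq:rate} with $\s^*=\w/2$. The bound on the objective follows because $E$ is Lipschitz on the box. This proves Theorem~\ref{thm:main}(a).

\section{Conclusion and Outlook}\label{sec:conclusion}

With its true transfer function and a single problem-independent schedule, the ECIM converges almost surely to a ground state of every Ising problem. The optimal exponent in the number of iterations is $\frac12$, and the optimal accuracy at gain $G$ is of order $G^{-2}$.

These results describe what the architecture can do in principle. The schedule uses large, finely tuned gains and non-monotone step-sizes. Like the almost sure result of\,\cite{pco}, it relies on noise that scales with the step-size. It remains open how much of the guarantee survives in hardware with a fixed noise floor, and for which classes of problems the exact machine reaches a ground state in polynomial time.

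\end{document}
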